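\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\EV}{E}

\newcommand{\BMMC}{\mathrm{BMMC}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{example}{\textit{Example: }}{}

\begin{document}

\title{On Broadcast Multiplicative Matrix Channels over Finite Chain Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by physical-layer network coding with two sinks, this paper studies the broadcast channel $Y = AX$, $Z = BX$ over a finite chain ring. At each channel use, the two transfer matrices are drawn afresh, each uniformly among the matrices of a fixed shape, and are revealed to the respective sinks but not to the source. When the two shapes are comparable component-wise, the capacity region, including a common message, is determined exactly for every packet space. For arbitrary shapes and a free packet space, it is determined to within a number of bits per packet symbol that depends only on the shapes. The same holds for every packet space when one shape dominates the other in partial sums. The converse uses an entropic form of the finite-field Kakeya theorem, and it can be strictly tighter than the UV outer bound. The gap cannot be removed in general: for the smallest incomparable pair of shapes, the sum capacity exceeds the inner bound by at least half a bit per packet symbol, and over $\FF_q[\pi]/\langle \pi^2 \rangle$ the excess tends to exactly one bit as $q$ grows.
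\end{abstract}

\section{Introduction}

A \emph{broadcast multiplicative matrix channel} (broadcast MMC) over a finite chain ring~$R$ has one input matrix~$\bm{X}$ and two output matrices,
\begin{equation} \label{eq:law}
\bm{Y} = \bm{A}\bm{X} \qquad \text{and} \qquad \bm{Z} = \bm{B}\bm{X},
\end{equation}
where $\bm{A}$ and $\bm{B}$ are the \emph{transfer matrices}.\footnote{Random objects are set in boldface.} It describes a source that injects $n$ packets of length~$\ell$, the rows of~$\bm{X}$, into a linearly coded network with two sinks. Chain rings arise when the relays perform compute-and-forward over nested lattices~\cite{Nazer.Gastpar,Feng.PNC}.

For a single sink that knows its transfer matrix, N\'obrega, Feng, Silva, and Uch\^oa-Filho~\cite{Nobrega} expressed the capacity in terms of the \emph{shape} of that matrix, which takes the place of the rank. Ranks are totally ordered, but shapes are not. One sink may receive many packets at low $\pi$-adic precision while the other receives few packets at high precision, and then neither can simulate the other. The present work asks which rates the source can deliver to two such sinks simultaneously. We assume that each transfer matrix is uniform among the matrices of a fixed shape, independently across channel uses, and that it is known to its sink but not to the source. Over a field, the answer is time sharing. Over a chain ring, even the sum rate can exceed the capacity of either sink.

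Related work on matrix channels over chain rings treats additive errors, submodule codes, and sum-rank codes~\cite{Feng.matrix,Gorla.Ravagnani,MartinezPenas.Puchinger}, in each case for a single message. We are not aware of an earlier study of the broadcast problem. Over finite fields, Pang and Honold~\cite{Pang.Honold} examined degradedness and time sharing for a non-coherent broadcast model. Closest to our setting are the layered erasure broadcast channel of Tse and Yates~\cite{Tse.Yates}, which has one input stream with a random number of visible levels, and the multiple-antenna broadcast channel without channel knowledge at the transmitter~\cite{Huang.Jafar,Vaze.Varanasi}, whose degrees of freedom correspond to many streams and one level. Davoodi and Jafar~\cite{Davoodi.Jafar.16,Davoodi.Jafar.20} compare the entropies of random real linear combinations at different power levels, by counting aligned images. For general broadcast channels, neither the UV outer bound~\cite{Nair.ElGamal} nor Marton's inner bound~\cite{Marton} is tight~\cite{Geng,Huang.Liu}. A characterization of the general capacity region was recently announced in~\cite{SingleLetter}. Our aim is a region that is explicit in the shapes.

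Our contributions are as follows. We describe an achievable region by four linear inequalities, whose parameters say how many $\pi$-adic digits of each level are reserved for each sink. We prove that it is the capacity region whenever the shapes are comparable component-wise. If the packet space is free, or if one shape dominates the other in partial sums, we prove that it is within $\omega$ bits per packet symbol of the capacity region. Here $\omega$ is the smaller of the total amounts by which either shape exceeds the other. Rates in bits grow as $\log_2 q$ with the order~$q$ of the residue field, so in these cases the region is asymptotically exact for large~$q$. Finally, we show that a gap of this order is really present for the smallest incomparable pair of shapes. For that pair and free packets, we find the exact sum capacity over $\ZZ_4$ and over $\ZZ_2[i]$, the ring matched to QPSK. The coding scheme is an instance of randomized time division~\cite{Hajek.Pursley}, and the main work lies in the converse. It uses a variant of an inequality of Green and Ruzsa~\cite{Green.Ruzsa}, together with an argument showing that the two sinks compete for the same digits.

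Section~\ref{sec:background} fixes notation, and Section~\ref{sec:examples} presents two examples. Section~\ref{sec:model} defines the channel. Section~\ref{sec:field} collects results over finite fields, and Section~\ref{sec:main} contains the results over chain rings. Section~\ref{sec:conclusion} lists what remains open.

\section{Background on Finite Chain Rings} \label{sec:background}

We follow the notation of~\cite{Nobrega}, where proofs or references for the facts in the first subsection can be found.

\subsection{Digits and Shapes}

Let $R$ be a $(q,s)$ chain ring, that is, a finite commutative local ring whose maximal ideal has a generator~$\pi$ of nilpotency index~$s$ and whose residue field $F = R/\langle \pi \rangle$ has $q$ elements. Let $\varphi : R \to F$ be the projection, and fix a set $\Gamma \subseteq R$ of representatives for~$F$, with $0 \in \Gamma$. Each $x \in R$ has a unique expansion $x = \sum_{i<s} x^{(i)} \pi^i$ with $x^{(i)} \in \Gamma$. We call $x^{(i)}$ the \emph{digit of level~$i$}, and we write $x^{\underline{i}} = \sum_{j<i} x^{(j)} \pi^j$, which carries the same information as $x$ modulo~$\pi^i$. This notation applies to matrices entry by entry. For all $x, y \in R$ and $0 \leq i < s$,
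\begin{equation} \label{eq:digit}
\varphi\big( (x + \pi^i y)^{(i)} \big) = \varphi\big(x^{(i)}\big) + \varphi(y).
\end{equation}

A \emph{shape} is a sequence of integers $0 \leq \mu_0 \leq \cdots \leq \mu_{s-1}$, and $|\mu|$ denotes its sum. Given a shape~$\lambda$ with $\lambda_{s-1} = \ell \geq 1$, the \emph{packet space} $R^\lambda$ is the module of those vectors in $R^\ell$ whose level-$i$ digits vanish beyond the first $\lambda_i$ positions, for every~$i$. It is \emph{free} if $\lambda_i = \ell$ for all~$i$. The matrices with $n$ rows in $R^\lambda$ form the set $R^{n \times \lambda}$.

Every matrix $A$ over~$R$ factors as $PDG$, where $P$ and $G$ are invertible and $D$, the Smith normal form, is diagonal with entries $\pi^{e_1}, \pi^{e_2}, \ldots$, where $0 \leq e_1 \leq e_2 \leq \cdots \leq s$. The \emph{shape of~$A$} is the shape~$\rho$ given by $\rho_i = |\{ j : e_j \leq i \}|$.

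\subsection{Diagrams and Two Orders on Shapes}

It will be convenient to read shapes backwards. A \emph{diagram} is a sequence of integers $n \geq c_0 \geq \cdots \geq c_{s-1} \geq 0$. Its \emph{depth vector} $d \in \{0, \ldots, s\}^n$ and its \emph{tails} are given by
\[
d_j = |\{ i : c_i \geq j \}| \quad (1 \leq j \leq n), \qquad T_t(c) = \sum_{i \geq t} c_i \quad (0 \leq t \leq s).
\]
The diagram of a shape~$\rho$ is $(\rho_{s-1}, \ldots, \rho_0)$. If $D$ is a Smith normal form with $n$ columns whose shape has diagram~$c$, then $DX$ reveals exactly the $j$-th row of~$X$ modulo $\pi^{d_j}$, for each~$j$. In other words, it reveals the level-$i$ digits of the first $c_i$ rows.

We write $\preceq$ for the component-wise order on sequences, $x \cdot y$ for $\sum_i x_i y_i$, and $x^+$ for $\max\{x, 0\}$. Entries with index $-1$ are zero. A shape $\rho$ \emph{dominates} a shape~$\sigma$ if $\rho_0 + \cdots + \rho_i \geq \sigma_0 + \cdots + \sigma_i$ for every~$i$. Equivalently, each tail of the diagram of~$\rho$ is at least the corresponding tail for~$\sigma$. This is weaker than $\rho \succeq \sigma$. For instance, $(1,1)$ dominates $(0,2)$.

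\section{Motivating Examples} \label{sec:examples}

\subsection{Sharing the Digits Between Two Sinks} \label{sub:example-share}

Let $R = \ZZ_{16}$ and $n = 3$, with free packets of length $\ell = 2$. Let $\bm{A}$ and $\bm{B}$ be uniform among the matrices with Smith normal forms $\diag(1,8,8)$ and $\diag(2,2,0)$, respectively. The shapes are $(1,1,1,3)$ and $(0,2,2,2)$, so the diagrams are $(3,1,1,1)$ and $(2,2,2,0)$. Either sink alone has a capacity of $12$ bits.

In the first column of~$\bm{X}$, reserve level~$3$ for sink~$1$. In the second column, reserve levels $1$, $2$, and~$3$ for sink~$2$. Use the remaining digits for a public stream, to be decoded by both. A digit never affects the levels with a smaller index, so the public stream sees no interference. It can deliver $5 + 3 = 8$ bits to sink~$1$ and $6 + 2 = 8$ bits to sink~$2$. After subtracting it, sink~$1$ obtains $1$ more bit from the first column, and sink~$2$ obtains $4$ more bits from the second. In total, $13$ bits are conveyed.

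\subsection{Interference That Sometimes Vanishes} \label{sub:example-luck}

Now let $R = \ZZ_4$, $n = 2$, and $\ell = 1$, with Smith normal forms $\diag(1,0)$ and $\diag(2,2)$. Sink~$1$ observes $\bm{p}\bm{X}$, where $\bm{p}$ is a known random row that is non-zero modulo~$2$, and sink~$2$ observes $\bm{X}$ modulo~$2$. Write $\bm{X} = \bm{x} + 2\bm{y}$ with $\bm{x}, \bm{y} \in \{0,1\}^2$, and let $\bm{x}$ carry two uncoded bits to sink~$2$.

From $\bm{p}\bm{X}$ modulo~$2$, sink~$1$ narrows $\bm{x}$ down to two candidates. With probability $1/2$, both candidates have the same product with~$\bm{p}$ in~$\ZZ_4$. In that event, the sink can subtract $\bm{p}\bm{x}$ without knowing~$\bm{x}$, and it learns one bit about~$\bm{y}$. The sum rate is thus $2.5$ bits, while either sink alone has a capacity of $2$ bits.

We will see that, for free packets, the first idea accounts for the whole capacity region up to a number of bits per packet symbol that is bounded independently of~$q$. The second idea shows that this remainder need not vanish.

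\section{Channel Model} \label{sec:model}

Let $\lambda$, $\rho$, and $\sigma$ be shapes, with $\rho_{s-1}, \sigma_{s-1} \leq n$. The channel $\BMMC(n, \lambda, \rho, \sigma)$ is the discrete memoryless broadcast channel with input $\bm{X} \in R^{n \times \lambda}$ and outputs $(\bm{Y}, \bm{A})$ at sink~$1$ and $(\bm{Z}, \bm{B})$ at sink~$2$, related by~\eqref{eq:law}. Here $\bm{A}$ and $\bm{B}$ are independent of the input and uniform among the $n \times n$ matrices of shapes $\rho$ and~$\sigma$, respectively. Throughout, $a$ and $b$ denote the diagrams of $\rho$ and~$\sigma$.

A code of length~$N$ maps three independent uniform messages $\bm{M}_0, \bm{M}_1, \bm{M}_2$, of rates $r_0, r_1, r_2$, to a sequence of $N$ input matrices. Sink~$1$ estimates $(\bm{M}_0, \bm{M}_1)$, and sink~$2$ estimates $(\bm{M}_0, \bm{M}_2)$. The \emph{capacity region}~$\calC$ is the closure of the set of triples achievable with vanishing average error probability. The \emph{sum capacity} $\Csum$ is the maximum of $r_0 + r_1 + r_2$ over~$\calC$. Unless another base is shown, logarithms, entropies, and rates are to the base~$q$. By~\cite[Thm.~3]{Nobrega}, the capacity to sink~$1$ alone is $a \cdot \lambda$, and that to sink~$2$ alone is $b \cdot \lambda$.

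We may write $\bm{A} = \bm{P} D \bm{G}$, with $\bm{P}$ and $\bm{G}$ independent and uniform over $\GL_n(R)$. The outputs $(\bm{A}\bm{X}, \bm{A})$ and $(D\bm{G}\bm{X}, \bm{G})$ can be simulated from each other: in one direction we draw $(\bm{P}, \bm{G})$ from its conditional distribution given~$\bm{A}$, and in the other we draw~$\bm{P}$. The same applies to~$\bm{B}$. Since $\calC$ depends only on the two marginal channels, we may use the same $\bm{G}$ for both sinks.

For $N$ channel uses, let $\bm{G}$ stand for the i.i.d.\ sequence $\bm{G}(1), \ldots, \bm{G}(N)$, and let $\bm{L}_j$ be the concatenation of the $j$-th rows of $\bm{G}(1)\bm{X}(1), \ldots, \bm{G}(N)\bm{X}(N)$. For any $d \in \{0, \ldots, s\}^n$, set
\[
\bm{O}(d) = \big( \bm{L}_1^{\underline{d_1}}, \ldots, \bm{L}_n^{\underline{d_n}} \big).
\]
A diagram used as an argument stands for its depth vector. Thus sink~$1$ observes $(\bm{O}(a), \bm{G})$, and sink~$2$ observes $(\bm{O}(b), \bm{G})$.

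\section{Review of Results over a Finite Field} \label{sec:field}

\subsection{Finite-Field Broadcast MMC}

If $s = 1$, then $a$ and $b$ are just the two ranks, say $a \geq b > 0$. The channel is degraded, and its capacity region is given by $r_1/a + (r_0 + r_2)/b \leq \ell$. This is the finite-field counterpart of the optimality of time division in~\cite{Huang.Jafar,Vaze.Varanasi}, and it is the case $s = 1$ of Theorem~\ref{thm:main} below. The reason is that the received packets are exchangeable, so each one contributes no more entropy than the one before. Over a chain ring, we must also compare digits of different levels, which are not exchangeable.

\subsection{Entropy and Kakeya Sets}

Green and Ruzsa~\cite[Thm.~1.3]{Green.Ruzsa} deduced the following from the finite-field Kakeya theorem. For random vectors over a prime field $\FF_q$, in any dimension, $H(\bm{V}) \leq (1 + O(1/\ln q)) \max_{z \in \FF_q} H(\bm{U} + z\bm{V})$. We need a version with an average over~$z$, because averages survive conditioning. Define
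\[
\kappa = \begin{cases} 1/2, & q = 2, \\ \log_q (2 - 1/q), & q \geq 3. \end{cases}
\]
Note that $\kappa$ $q$-ary digits amount to less than one bit.

\begin{lemma} \label{lem:kakeya}
For any jointly distributed random vectors $\bm{U}, \bm{V} \in F^m$,
\[
\frac{1}{q} \sum_{z \in F} H(\bm{U} + z \bm{V}) \geq (1 - \kappa) H(\bm{V}).
\]
\end{lemma}

Appendix~\ref{sec:auxiliary} gives a proof. It follows~\cite{Green.Ruzsa} and the method of multiplicities of Dvir, Kopparty, Saraf, and Sudan~\cite{DKSS}, except that the multiplicity is allowed to depend on~$z$.

\section{The Broadcast MMC over a Finite Chain Ring} \label{sec:main}

We now return to an arbitrary $(q,s)$ chain ring.

\subsection{Capacity Region}

An \emph{allocation} is a pair $(f,g)$ of non-negative, non-decreasing real sequences of length~$s$ with $f + g \preceq \lambda$. One should think of $f_i$ and $g_i$ as the numbers of columns whose level-$i$ digits are reserved for sinks $1$ and~$2$. For $\gamma \geq 0$, let $\calR(\gamma)$ be the set of non-negative triples $(r_0, r_1, r_2)$ that satisfy
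\begin{subequations} \label{eq:region}
\begin{align}
r_0 + r_1 & \leq a \cdot (\lambda - g), \label{eq:region-1} \\
r_0 + r_2 & \leq b \cdot (\lambda - f), \label{eq:region-2} \\
r_0 + r_1 + r_2 & \leq a \cdot (\lambda - g) + b \cdot g + \gamma, \label{eq:region-3} \\
r_0 + r_1 + r_2 & \leq b \cdot (\lambda - f) + a \cdot f + \gamma \label{eq:region-4}
\end{align}
\end{subequations}
for some allocation. A triple in $\calR(\gamma)$ can be brought into $\calR(0)$ by lowering its rates by at most $\gamma$ in total. Finally, let
\[
\omega = \min \Big\{ \sum_i (\rho_i - \sigma_i)^+, \ \sum_i (\sigma_i - \rho_i)^+ \Big\}.
\]

\begin{theorem} \label{thm:main}
The capacity region of $\BMMC(n, \lambda, \rho, \sigma)$ contains $\calR(0)$. If the packet space is free, or if one of $\rho$ and $\sigma$ dominates the other, then
\[
\calR(0) \subseteq \calC \subseteq \calR(\kappa \omega \ell).
\]
In particular, if $\rho \preceq \sigma$ or $\sigma \preceq \rho$, then $\calC = \calR(0)$ for every packet space.
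\end{theorem}

For $0 \leq t \leq s$, define
\[
\Delta_t = T_t(a) - T_t(b), \qquad E_t = \max_{t \leq t' \leq s} \Delta_{t'}, \qquad E'_t = \max_{t \leq t' \leq s} (-\Delta_{t'}).
\]
The sequences $E$ and $E'$ are non-increasing and end with $E_s = E'_s = 0$.

\begin{corollary} \label{cor:sum}
Suppose that the packet space is free and $\rho \neq \sigma$. Then the largest sum rate in $\calR(0)$ is
\[
S = \frac{|\rho| E_0 + |\sigma| E'_0 + E_0 E'_0}{E_0 + E'_0} \, \ell,
\]
and $S \leq \Csum \leq S + \kappa \omega \ell$.
\end{corollary}

\begin{proof}
We have $(a - b) \cdot f = \sum_{t<s} (f_t - f_{t-1}) \Delta_t$. Hence the maximum of $(a - b) \cdot f$ subject to $f_{s-1} \leq x\ell$ is $x \ell E_0$, and similarly for~$g$. The right-hand sides of~\eqref{eq:region-1} and~\eqref{eq:region-2} add up to at least $a \cdot (\lambda - g) + b \cdot g$, so with $r_0 = 0$ these two constraints do not limit the sum rate. The largest sum rate is therefore
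\[
\ell \max_{0 \leq x \leq 1} \min \{ |\sigma| + x E_0, \ |\rho| + (1 - x) E'_0 \}.
\]
The two terms agree at $x = (\Delta_0 + E'_0)/(E_0 + E'_0) \in [0,1]$, which gives~$S$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\medskip

\begin{example}
Take the shapes of \S\ref{sub:example-share}, over any $(q,4)$ chain ring and with free packets of any length. Then $E_0 = E'_0 = 1$ and $\omega = 2$, so that $6.5 \, \ell \leq \Csum \leq (6.5 + 2\kappa) \ell$. In comparison, the UV bound~\cite{Nair.ElGamal} admits every private rate pair with
\begin{gather*}
r_1 \leq I(\bm{U}; \bm{Y}, \bm{A}), \qquad r_1 + r_2 \leq I(\bm{U}; \bm{Y}, \bm{A}) + I(\bm{V}; \bm{Z}, \bm{B} | \bm{U}), \\
r_2 \leq I(\bm{V}; \bm{Z}, \bm{B}), \qquad r_1 + r_2 \leq I(\bm{V}; \bm{Z}, \bm{B}) + I(\bm{U}; \bm{Y}, \bm{A} | \bm{V})
\end{gather*}
for some distribution of $(\bm{U}, \bm{V}, \bm{X})$. Let $\bm{X}$ and $\bm{X}'$ be independent and uniform, and take $\bm{U} = (\bm{X}^{\underline{1}}, \bm{X}')$ and $\bm{V} = (\bm{X}^{\underline{3}}, \bm{X} + \bm{X}')$. The constraints become $r_1 \leq 3\ell$, $r_2 \leq 6\ell$, and $r_1 + r_2 \leq 7\ell$. Thus the UV bound allows a sum rate of $7\ell$, which Theorem~\ref{thm:main} rules out for all $q \geq 16$.
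\end{example}

\medskip

The inner bound is proved in \S\ref{sub:achieving}. For the outer bound, we need five lemmas. Let $\bm{M}$ be a finite random variable such that $\bm{G}$ is independent of the pair formed by $\bm{M}$ and the $N$ inputs. The \emph{profile given~$\bm{M}$} is the function
\[
h(d) = \frac{1}{N} H(\bm{O}(d) | \bm{G}, \bm{M}), \qquad d \in \{0, \ldots, s\}^n.
\]
Let $1_j$ be the $j$-th unit vector. For $d_j < s$, put
\[
\partial_j h(d) = h(d + 1_j) - h(d) = \frac{1}{N} H\big( \bm{L}_j^{(d_j)} \big| \bm{O}(d), \bm{G}, \bm{M} \big).
\]
Then $h(0) = 0$ and $0 \leq \partial_j h(d) \leq \lambda_{d_j}$. Since conditioning cannot increase entropy,
\begin{equation} \label{eq:conditioning}
\partial_j h(d') \leq \partial_j h(d) \quad \text{whenever } d \preceq d' \text{ and } d_j = d'_j.
\end{equation}
The first lemma compares digits of different levels.

\begin{lemma} \label{lem:exchange}
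Let $h$ be a profile, let $j \neq k$, and suppose that $d_k \leq d_j < s$. Then
\begin{align}
\partial_k h(d + 1_j) & \leq \partial_j h(d), \label{eq:exchange-exact} \\
(1 - \kappa) \, \partial_k h(d) & \leq \partial_j h(d). \label{eq:exchange-kakeya}
\end{align}
\end{lemma}

\begin{proof}
Let $\bm{U} = \varphi(\bm{L}_j^{(d_j)})$, $\bm{V} = \varphi(\bm{L}_k^{(d_k)})$, and $\bm{\Omega} = (\bm{O}(d), \bm{G}, \bm{M})$. Fix $\zeta \in \Gamma$. In each of $\bm{G}(1), \ldots, \bm{G}(N)$, add $\zeta \pi^{d_j - d_k}$ times row~$k$ to row~$j$. This does not change the joint distribution of $\bm{G}$, $\bm{M}$, and the inputs. It replaces $\bm{L}_j$ with
\[
\bm{L}_j + \zeta \pi^{d_j - d_k} \bm{L}_k \equiv \bm{J} + \pi^{d_j} \big( \bm{L}_j^{(d_j)} + \zeta \bm{L}_k^{(d_k)} \big) \pmod{\pi^{d_j + 1}},
\]
where $\bm{J} = \bm{L}_j^{\underline{d_j}} + \zeta \pi^{d_j - d_k} \bm{L}_k^{\underline{d_k}}$ is a function of~$\bm{\Omega}$. The new $\bm{\Omega}$ is therefore a one-to-one function of the old one. By~\eqref{eq:digit}, the new $\bm{U}$ equals $\bm{U} + \varphi(\zeta) \bm{V} + \varphi(\bm{J}^{(d_j)})$. It follows that
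\[
H(\bm{U} + z \bm{V} | \bm{\Omega}) = H(\bm{U} | \bm{\Omega}) \quad \text{for every } z \in F.
\]
Taking $z = 1$ gives $H(\bm{V} | \bm{U}, \bm{\Omega}) = H(\bm{U} + \bm{V} | \bm{U}, \bm{\Omega}) \leq H(\bm{U} | \bm{\Omega})$, which is~\eqref{eq:exchange-exact}. Averaging over~$z$ and applying Lemma~\ref{lem:kakeya} for each value of~$\bm{\Omega}$ gives $H(\bm{U} | \bm{\Omega}) \geq (1 - \kappa) H(\bm{V} | \bm{\Omega})$, which is~\eqref{eq:exchange-kakeya}.
\end{proof}

Inequality~\eqref{eq:exchange-exact} lets us compare nested diagrams with no loss.

\begin{lemma} \label{lem:prices}
For every profile~$h$ and every diagram~$c$, there is a non-negative, non-decreasing sequence $\alpha \preceq \lambda$ such that
\[
h(c') \leq h(c) + \alpha \cdot (c' - c)
\]
for all diagrams $c'$ with $c' \preceq c$ or $c' \succeq c$. In particular, $h(c) \geq \alpha \cdot c$.
\end{lemma}

\begin{proof}
Let $d$ be the depth vector of~$c$. For $t < d_j$, let $\delta(j,t)$ be the value of $\partial_j h$ at the vector obtained from~$d$ by changing its $j$-th entry to~$t$. Define
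\[
\alpha_i = \min \big( \{ \lambda_i \} \cup \{ \delta(j,t) : 1 \leq j \leq n, \ i \leq t < d_j \} \big).
\]
This sequence is non-negative and non-decreasing, and $\alpha \preceq \lambda$. Pass from the smaller of the depth vectors of $c$ and $c'$ to the larger, raising one entry by one unit at a time. Exactly $|c'_i - c_i|$ of these steps raise an entry from $i$ to $i+1$. If $c' \preceq c$, such a step in entry~$j$ increases $h$ by at least $\delta(j,i) \geq \alpha_i$, by~\eqref{eq:conditioning}, and we are done.

If $c' \succeq c$, such a step increases $h$ by $\partial_k h(d')$, for some $k$ and some $d' \succeq d$ with $d'_k = i$. We must show that this is at most~$\alpha_i$. It is at most~$\lambda_i$. Suppose that $i \leq t < d_j$. Then $j \neq k$, since $d_k \leq i$. Let $d''$ be $d'$ with its $j$-th entry changed to~$t$. Using \eqref{eq:conditioning}, \eqref{eq:exchange-exact}, and \eqref{eq:conditioning} in turn,
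\[
\partial_k h(d') \leq \partial_k h(d'' + 1_j) \leq \partial_j h(d'') \leq \delta(j,t),
\]
as required. The last claim is the case $c' = 0$.
\end{proof}

Inequality~\eqref{eq:exchange-kakeya} shows that, whatever the input distribution, a dominating shape conveys almost as much information as a dominated one.

\begin{lemma} \label{lem:dominance}
Let $h$ be a profile, and let $c, c'$ be diagrams with $T_t(c) \leq T_t(c')$ for all~$t$. Then
\[
h(c) \leq h(c') + \kappa \ell \sum_i (c_i - c'_i)^+.
\]
\end{lemma}

\begin{proof}
We use induction on the sum. If it is zero, then $c \preceq c'$ and $h(c) \leq h(c')$. Otherwise, let $i$ be the largest index with $c_i > c'_i$. Since $T_i(c) \leq T_i(c')$, there is a smallest index $i' > i$ with $c_{i'} < c'_{i'}$. Obtain $c''$ from~$c$ by moving one unit from entry~$i$ to entry~$i'$. Then $c''_t \geq c'_t$ for $i \leq t < i'$, and $c''_t \leq c'_t$ for $t > i$. Hence $c''_i \geq c''_{i+1}$ and $c''_{i'-1} \geq c''_{i'}$, so $c''$ is a diagram. Moreover, $T_t(c'') \leq T_t(c')$ for all~$t$, and the sum for $c''$ is smaller by one.

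The depth vectors of $c$ and $c''$ are $d + 1_k$ and $d + 1_j$, where $k = c_i$ and $j = c''_{i'} < k$, for a vector $d$ with $d_k = i$ and $d_j = i'$. By~\eqref{eq:exchange-kakeya},
\[
h(c) - h(c'') = \partial_k h(d) - \partial_j h(d) \leq \kappa \, \partial_k h(d) \leq \kappa \ell,
\]
and the induction hypothesis applies to $c''$.
\end{proof}

The next lemma links two arbitrary diagrams through the comparisons above.

\begin{lemma} \label{lem:route}
For each $0 \leq \tau \leq s$, there are diagrams $c \preceq a$ and $c' \succeq b$ such that
\begin{enumerate}
\item $c_i = a_i$ for $i < \tau$, and $\sum_i (a_i - c_i) = E_\tau$;
\item $c'_i = b_i + E_i - E_{i+1}$ for $i < \tau$, and $c'_i = b_i$ for $i \geq \tau$; and
\item $T_t(c) \leq T_t(c')$ for all~$t$, and $\sum_i (c_i - c'_i)^+ \leq \omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E_i = \max \{ \Delta_i, E_{i+1} \}$ and $\Delta_i = \Delta_{i+1} + a_i - b_i$, we have
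\begin{equation} \label{eq:increments}
0 \leq E_i - E_{i+1} \leq (a_i - b_i)^+.
\end{equation}
To obtain~$c$, start from~$a$ and, for $i = s-1, s-2, \ldots$ in turn, lower entry~$i$ towards $\min \{a_i, b_i\}$, stopping once $E_\tau$ units have been removed. By~\eqref{eq:increments}, no entry with $i < \tau$ is touched. The result agrees with $a$ before some index, agrees with the component-wise minimum of $a$ and $b$ after it, and lies between the two at that index. Hence it is a diagram.

Define $c'$ by item~2. By~\eqref{eq:increments}, $b_i \leq c'_i \leq \max \{a_i, b_i\} \leq n$. If $c'_{i+1} = b_{i+1}$, then clearly $c'_i \geq c'_{i+1}$. Otherwise, $i + 1 < \tau$, $E_{i+1} = \Delta_{i+1}$, and $c'_{i+1} \leq a_{i+1}$, so that $c'_i \geq b_i + \Delta_i - \Delta_{i+1} = a_i \geq c'_{i+1}$. Hence $c'$ is a diagram too.

Fix~$t$. Either all units were removed from~$a$ at indices $i \geq t$, or $c_i \leq b_i$ for all $i \geq t$. In both cases,
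\[
T_t(c) \leq \max \{ T_t(a) - E_\tau, \ T_t(b) \} \leq T_t(b) + (E_t - E_\tau)^+ = T_t(c').
\]
Finally, $(c_i - c'_i)^+ \leq (a_i - b_i)^+$ for all~$i$. Checking $i < \tau$ and $i \geq \tau$ separately gives $(c'_i - c_i)^+ \leq (b_i - a_i)^+$. As $T_0(c) \leq T_0(c')$, we have $\sum_i (c_i - c'_i)^+ \leq \sum_i (c'_i - c_i)^+$, and the bound by $\omega$ follows.
\end{proof}

Now fix a code of length~$N$, and let $\varepsilon$ satisfy
\begin{equation} \label{eq:fano}
H(\bm{M}_0, \bm{M}_1 | \bm{O}(a), \bm{G}) \leq N\varepsilon, \qquad H(\bm{M}_0, \bm{M}_2 | \bm{O}(b), \bm{G}) \leq N\varepsilon.
\end{equation}
Let $u$ be the profile given $(\bm{M}_0, \bm{M}_1)$, and let $v$ be the profile given $(\bm{M}_0, \bm{M}_2)$. The last lemma ties the two profiles together. It is the source of the constraint $f + g \preceq \lambda$.

\begin{lemma} \label{lem:coupling}
For every diagram $c \preceq a$,
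\[
[u(a) - u(c)] + [v(a) - v(c)] \leq \lambda \cdot (a - c) + \varepsilon.
\]
The same holds with $b$ in place of~$a$.
\end{lemma}

\begin{proof}
Let $\bm{\Omega} = (\bm{O}(c), \bm{G}, \bm{M}_0)$. Since $\bm{O}(a)$ is a function of $\bm{G}$ and the messages,
\begin{align*}
N[v(a) - v(c)] & = H(\bm{O}(a) | \bm{\Omega}, \bm{M}_2) \leq H(\bm{M}_1 | \bm{\Omega}) \\
& \leq I(\bm{M}_1 ; \bm{O}(a) | \bm{\Omega}) + N\varepsilon \\
& = H(\bm{O}(a) | \bm{\Omega}) - N[u(a) - u(c)] + N\varepsilon.
\end{align*}
Counting digits gives $H(\bm{O}(a) | \bm{\Omega}) \leq N \lambda \cdot (a - c)$. The claim for~$b$ follows by exchanging the sinks.
\end{proof}

\begin{proof}[Proof of the outer bound in Theorem~\ref{thm:main}]
By~\eqref{eq:fano},
\begin{equation} \label{eq:rates}
\begin{aligned}
r_0 + r_2 & \leq \tfrac{1}{N} I(\bm{M}_0, \bm{M}_2 ; \bm{O}(b) | \bm{G}) + \varepsilon \leq b \cdot \lambda - v(b) + \varepsilon, \\
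r_1 & \leq \tfrac{1}{N} I(\bm{M}_1 ; \bm{O}(a) | \bm{G}, \bm{M}_0, \bm{M}_2) + \varepsilon \leq v(a) + \varepsilon.
\end{aligned}
\end{equation}
Let $\alpha$ be the sequence given by Lemma~\ref{lem:prices} for $v$ and~$b$, and let $\beta$ be the one for $u$ and~$a$.

\smallskip
\textit{Step 1.} We truncate $\alpha$ and~$\beta$. If one shape dominates the other, or if $\alpha + \beta \preceq \lambda$, set $\tau = s$, $\bar{\alpha} = \alpha$, and $\bar{\beta} = \beta$. Otherwise, the packet space is free, and we let $\tau$ be the first index with $\alpha_\tau + \beta_\tau > \ell$. The segment from $(\alpha_{\tau-1}, \beta_{\tau-1})$ to $(\alpha_\tau, \beta_\tau)$ then contains a point of the form $(\theta, \ell - \theta)$. Set
\[
(\bar{\alpha}_i, \bar{\beta}_i) = \begin{cases} (\alpha_i, \beta_i), & i < \tau, \\ (\theta, \ell - \theta), & i \geq \tau. \end{cases}
\]
In all cases, $\bar{\alpha} \preceq \alpha$ and $\bar{\beta} \preceq \beta$ are non-negative and non-decreasing. If neither shape dominates the other, then $\bar{\alpha} + \bar{\beta} \preceq \lambda$.

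\smallskip
\textit{Step 2.} Take $c$ and $c'$ from Lemma~\ref{lem:route}. We claim that
\begin{align*}
v(a) - v(c) & \leq \sum_{\tau \leq i < s} \bar{\alpha}_i (E_i - E_{i+1}) + \varepsilon, \\
v(c) - v(c') & \leq \kappa \omega \ell, \\
v(c') - v(b) & \leq \sum_{i < \tau} \bar{\alpha}_i (E_i - E_{i+1}).
\end{align*}
The second and third inequalities follow from Lemmas~\ref{lem:dominance} and~\ref{lem:prices}. The first is trivial if $\tau = s$, since then $c = a$. If $\tau < s$, Lemma~\ref{lem:prices} gives $u(a) - u(c) \geq \beta \cdot (a - c) \geq (\ell - \theta) E_\tau$. As $\lambda \cdot (a - c) = \ell E_\tau$, Lemma~\ref{lem:coupling} gives $v(a) - v(c) \leq \theta E_\tau + \varepsilon$, which is the first inequality. Adding the three and summing by parts,
\begin{equation} \label{eq:difference}
v(a) - v(b) \leq \sum_{t<s} (\bar{\alpha}_t - \bar{\alpha}_{t-1}) E_t + \kappa \omega \ell + \varepsilon.
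\end{equation}

\smallskip
\textit{Step 3.} For $0 \leq t < s$, let $t^*$ be the largest index in $\{t, \ldots, s\}$ with $\Delta_{t^*} = E_t$. Postpone each jump of $\bar{\alpha}$ from $t$ to~$t^*$, that is, set
\[
f_i = \sum_{t \, : \, t^* \leq i} (\bar{\alpha}_t - \bar{\alpha}_{t-1}), \qquad 0 \leq i < s.
\]
Then $f$ is non-negative and non-decreasing, $f \preceq \bar{\alpha}$, and the sum in~\eqref{eq:difference} equals $(a - b) \cdot f$. Also, $v(b) \geq \alpha \cdot b \geq f \cdot b$. Substituting in~\eqref{eq:rates}, we obtain
\begin{align*}
r_0 + r_2 & \leq b \cdot (\lambda - f) + \varepsilon, \\
r_0 + r_1 + r_2 & \leq b \cdot (\lambda - f) + a \cdot f + \kappa \omega \ell + 3\varepsilon.
\end{align*}

\smallskip
\textit{Step 4.} Repeat~\eqref{eq:rates} and Steps 2 and~3 with the sinks exchanged and the same~$\tau$. This yields a sequence $g \preceq \bar{\beta}$ for which \eqref{eq:region-1} and~\eqref{eq:region-3} hold up to $3\varepsilon$, with $\gamma = \kappa \omega \ell$. If neither shape dominates the other, then $f + g \preceq \bar{\alpha} + \bar{\beta} \preceq \lambda$. If $\sigma$ dominates~$\rho$, then $t^* = s$ for every~$t$, so that $f = 0$ and $f + g \preceq \beta \preceq \lambda$. Likewise, if $\rho$ dominates~$\sigma$, then $g = 0$ and $f + g \preceq \alpha \preceq \lambda$. Thus $(f,g)$ is always an allocation.

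By Fano's inequality, we may take $\varepsilon \to 0$ along any sequence of codes achieving a given triple. The set of allocations is compact, so the triple lies in the closed set $\calR(\kappa \omega \ell)$.
\end{proof}

\subsection{Coding Scheme} \label{sub:scheme}

We now generalize the scheme of \S\ref{sub:example-share}. No restriction on $\lambda$, $\rho$, or $\sigma$ is needed here. Let $(f,g)$ be an allocation such that $Kf$ and $Kg$ are integer sequences for some positive integer~$K$, and put $e = \lambda - f - g$.

\medskip
\subsubsection{Codebook}

Group the channel uses into frames of length~$K$. Of the $K\ell$ input columns in a frame, exactly $K\lambda_i$ have unconstrained digits at level~$i$, and this set of columns grows with~$i$. For $i = 0, \ldots, s-1$ in turn, choose from it $K(f_i - f_{i-1})$ unassigned columns for sink~$1$ and $K(g_i - g_{i-1})$ further unassigned columns for sink~$2$. This is possible because $f_i + g_i \leq \lambda_i$. In a column chosen at stage~$i$, the digits of levels $i, \ldots, s-1$ are \emph{private} to the respective sink. All other unconstrained digits are \emph{public}. At level~$i$ there are thus $Ke_i$ public columns.

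The input is $X = X_0 + X_1 + X_2$, where $X_0$ occupies the public digits, and $X_1$ and $X_2$ occupy the private digits of sinks $1$ and~$2$. The three parts are taken from three separate codes that span many frames.

\medskip
\subsubsection{Decoding}

We describe sink~$1$; sink~$2$ is analogous.

\smallskip
\textit{Step 1.} In each column whose private digits start at level~$t$, the sink discards the digits of $\bm{G}\bm{X}$ of levels $t$ and higher. What remains is a function of $\bm{G}$ and $\bm{X}_0$ alone. If the public digits are independent and uniform, then, given~$\bm{G}$, so are the digits of $\bm{G}\bm{X}_0$ in the same positions. Indeed, an invertible matrix permutes $(\langle \pi^i \rangle / \langle \pi^t \rangle)^n$ for all $i \leq t$. The mutual information is therefore $a \cdot e$ per channel use. At sink~$2$ it is $b \cdot e$. A uniformly random code of rate below $\min \{ a \cdot e, \, b \cdot e \}$ has vanishing expected error probability at both sinks, so a single public code serves both.

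\smallskip
\textit{Step 2.} The sink subtracts $AX_0$ and keeps the columns assigned to it, in which $X_2$ is zero. The $K$ positions of a frame now form $K$ single-sink MMCs whose packet shapes add up to~$Kf$. By~\cite[Thm.~3]{Nobrega}, any private rate below $a \cdot f$ is achievable.

\subsection{Achieving the Inner Bound} \label{sub:achieving}

\begin{proposition} \label{prop:inner}
For all $\lambda$, $\rho$, and $\sigma$, we have $\calR(0) \subseteq \calC$.
\end{proposition}

\begin{proof}
Let the public stream carry $\bm{M}_0$ together with the parts of $\bm{M}_1$ and $\bm{M}_2$ that do not fit in the private streams. Any allocation is a limit of rational ones, obtained by rounding down to multiples of $1/K$. Hence $\calC$ contains every non-negative triple such that
\begin{equation} \label{eq:splitting}
r_0 + (r_1 - a \cdot f')^+ + (r_2 - b \cdot g')^+ \leq \min \{ a \cdot (\lambda - f' - g'), \ b \cdot (\lambda - f' - g') \}
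\end{equation}
for some allocation $(f', g')$.

Suppose that a triple satisfies~\eqref{eq:region} with $\gamma = 0$. If $a \cdot f \leq r_1$, let $f' = f$. Otherwise, scale $f$ down to a sequence $f'$ with $a \cdot f' = r_1$. Define $g'$ in the same way from $b \cdot g$ and~$r_2$. The first of the two inequalities in~\eqref{eq:splitting} then reads
\[
r_0 + r_1 + r_2 \leq a \cdot (\lambda - g') + b \cdot g'.
\]
If $g' = g$, this is~\eqref{eq:region-3}. Otherwise, $b \cdot g' = r_2$, and it follows from~\eqref{eq:region-1} and $g' \preceq g$. The second inequality is symmetric.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Its last claim holds because component-wise comparability implies both dominance and $\omega = 0$.

\subsection{Necessity of the Gap}

The smallest incomparable shapes are $(1,1)$ and $(0,2)$, those of \S\ref{sub:example-luck}. For them, $\omega = 1$, and with free packets the largest sum rate in $\calR(0)$ is $2\ell$. The next result shows that the gap in Theorem~\ref{thm:main} cannot be reduced by a constant factor, even for large~$q$.

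\begin{proposition} \label{prop:gap}
Let $R$ be a $(q,2)$ chain ring, and let $n = 2$, $\lambda = (\ell, \ell)$, $\rho = (1,1)$, and $\sigma = (0,2)$. Let $\xi = (\Csum / \ell - 2) \log_2 q$ be the excess of the sum capacity over $2\ell$, in bits per packet symbol.
\begin{enumerate}
\item For every such ring, $1/2 \leq \xi \leq \log_2 (2 - 1/q)$.
\item If $q = 2$, then $\xi = 1/2$, that is, $\Csum = 5\ell/2$ bits.
\item If $R = \FF_q[\pi] / \langle \pi^2 \rangle$, then $\xi \geq 1 - 1/q$. Hence $\xi \to 1$ as $q \to \infty$, uniformly in~$\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
Corollary~\ref{cor:sum} gives $\xi \leq \kappa \log_2 q$, which implies the upper bounds.

For the lower bounds, let $\psi : F^2 \to R^2$ be a map with $\varphi(\psi(x)) = x$ for all~$x$. In each column, send $\psi(\bm{x}) + \pi \bm{y}$ with $\bm{x}, \bm{y} \in F^2$; the product $\pi \bm{y}$ is well defined because $\pi^2 = 0$. Sink~$2$ observes every~$\bm{x}$, so these vectors can carry its message uncoded, at rate $2\ell$. To sink~$1$ they are then i.i.d.\ uniform noise.

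Sink~$1$ observes $(\bm{p}\bm{X}, \bm{p})$, where $\bm{p}$ is uniform among the rows with $\varphi(\bm{p}) \neq 0$. If the vectors $\bm{y}$ are independent and uniform, then $\bm{p}\bm{X}$ is uniform given~$\bm{p}$. By coding over them, sink~$1$ can therefore achieve the rate
\[
\ell \big( 2 - H(\bm{p} \, \psi(\bm{x}) | \bm{p}) \big) = \ell \EV[\log \bm{\nu}], \quad \text{where } \bm{\nu} = |\{ x' \in F^2 : \bm{p} \, \psi(x') = \bm{p} \, \psi(\bm{x}) \}|.
\]
Thus $\xi \geq \EV[\log_2 \bm{\nu}] \geq \Pr[\bm{\nu} \geq 2]$.

First, choose the lifts $\psi(x)$ independently and uniformly. For fixed $p$ and~$x$, there are $q-1$ points $x' \neq x$ with $\varphi(p) x' = \varphi(p) x$. Each of them satisfies $p \, \psi(x') = p \, \psi(x)$ independently with probability $1/q$. Hence some $\psi$ has $\Pr[\bm{\nu} \geq 2] \geq 1 - (1 - 1/q)^{q-1} \geq 1/2$. This proves items 1 and~2.

For item~3, regard $F$ as a subring of~$R$. Choose an irreducible binary cubic form over~$F$ and write it as $x_1 Q_2(x) - x_2 Q_1(x)$, with $Q_1$ and $Q_2$ quadratic forms. For $w \neq 0$, the vector $Q(w) = (Q_1(w), Q_2(w))$ is then not a multiple of~$w$. Set $\psi(x) = x + \pi Q(x)$. Write $p = p_0 + \pi p_1$, with $p_0$ and $p_1$ over~$F$, and let $w$ span the kernel of~$p_0$, so that $p_0 Q(w) \neq 0$. The solutions of $p \, \psi(x') = p \, \psi(x)$ are the points $x' = x + tw$ with
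\[
t^2 \, p_0 Q(w) + t \, \big( p_0 [Q(x + w) - Q(x) - Q(w)] + p_1 w \big) = 0.
\]
Given $p_0$ and~$x$, the coefficient of~$t$ is uniform over~$F$, because $\bm{p}_1$ is uniform. Whenever it is non-zero, there are two solutions. Hence $\Pr[\bm{\nu} \geq 2] = 1 - 1/q$.
\end{proof}

The use of a quadratic map to create collisions comes from the standard construction of small Kakeya sets (see~\cite{Saraf.Sudan}). The image of the last map $\psi$ has $q^2$ points and meets every line of $R^2$ at most twice; for arcs of this kind, see~\cite{Honold.Kiermaier}.

\section{Conclusion} \label{sec:conclusion}

We have studied the coherent two-sink MMC over a finite chain ring, with transfer matrices uniform of fixed shapes. Splitting each column into a public part and a private part achieves the capacity region when the shapes are comparable component-wise. For free packets, and for any packets when one shape dominates the other, it loses at most $\omega$ bits per packet symbol. For the smallest incomparable pair, a loss of this order does occur, and over $\FF_q[\pi]/\langle \pi^2 \rangle$ it tends to one bit.

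Three questions are left open. First, our converse does not cover non-free packet spaces when neither shape dominates the other. There, the indices with $\alpha_i + \beta_i > \lambda_i$ need not form a final segment, and the truncation argument fails. Second, we do not know whether the gap must grow linearly with~$\omega$, or whether the exact region depends on the ring beyond $q$ and~$s$. Third, it would be of interest to allow random shapes, as~\cite{Nobrega} does for one sink.

\appendices

\section{Auxiliary Results} \label{sec:auxiliary}

This appendix proves Lemma~\ref{lem:kakeya}. A polynomial has multiplicity at least~$\mu$ at a point if all its Hasse derivatives of order less than~$\mu$ vanish there. We use three facts from~\cite{DKSS}. Taking a Hasse derivative of order~$j$ lowers multiplicities by at most~$j$. Restricting to a line does not lower them. Finally, the multiplicities of a non-zero polynomial of degree at most~$e$ in $k$ variables, summed over $F^k$, total at most $e q^{k-1}$.

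\begin{lemma} \label{lem:sets}
Let $k \geq 1$, let $\calD \subseteq F^k$ have $\delta q^k > 0$ elements, and let $\calS_z \subseteq F^k$ for $z \in F$. Suppose that for every $y \in \calD$ there is $x \in F^k$ with $x + zy \in \calS_z$ for all~$z$. Then
\[
\sum_{z \in F} (2q |\calS_z|)^{-1/(k+1)} \leq 1 + \frac{q-1}{\delta q}.
\]
\end{lemma}

\begin{proof}
Let $w_z$ denote the summands. We may assume that $\sum_z w_z > 1$. For a large integer~$e$, put $\mu_z = \lfloor e w_z \rfloor$ and $\mu = (\sum_z \mu_z - e)/(q-1) > 0$. Require a polynomial in $k+1$ variables to have multiplicity at least $\mu_z$ at each point of $\{z\} \times \calS_z$, for all~$z$. As $e \to \infty$, this imposes
\[
\sum_z |\calS_z| \binom{\mu_z + k}{k+1} = \Big( \frac{1}{2} + o(1) \Big) \binom{e + k + 1}{k+1}
\]
linear conditions. So, for large~$e$, there is a non-zero solution $\Phi$ of degree $e' \leq e$. Let $\Psi$ be its homogeneous part of degree~$e'$.

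Take $y \in \calD$ and a corresponding~$x$. Let $\Phi'$ and $\Psi'$ result from applying to $\Phi$ and $\Psi$ the same Hasse derivative in the last $k$ variables, of order $j < \mu$. The polynomial $t \mapsto \Phi'(t, x + ty)$ has degree at most $e' - j$, and its multiplicities at the points of~$F$ total at least $\sum_z (\mu_z - j) > e - j$. It is therefore zero. If $j \leq e'$, its coefficient of $t^{e' - j}$ is $\Psi'(1,y)$, and if $j > e'$, then $\Psi' = 0$. In either case, $\Psi'(1,y) = 0$.

Thus the non-zero polynomial $\Psi(1, \cdot)$ has multiplicity at least~$\mu$ on all of~$\calD$, whence $\delta q^k \mu \leq e q^{k-1}$. Divide by~$e$ and let $e \to \infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kakeya}]
For $q = 2$, the claim is $H(\bm{V}) \leq H(\bm{U}) + H(\bm{U} + \bm{V})$, which is clear. Let $q \geq 3$. Write $H_z = H(\bm{U} + z\bm{V})$ and $H_* = H(\bm{V})$. We may assume that $H_* > 0$, and we fix $0 < \eta < H_*/2$.

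Take $N$ independent copies $(\bm{U}^N, \bm{V}^N)$. Call a pair $(x,y) \in F^{mN} \times F^{mN}$ \emph{typical} if
\[
\Pr[\bm{V}^N = y] \leq q^{-N(H_* - \eta)} \quad \text{and} \quad \Pr[\bm{U}^N + z\bm{V}^N = x + zy] \geq q^{-N(H_z + \eta)} \ \text{ for all } z.
\]
By the law of large numbers, the typical pairs have probability at least $1/2$ for large~$N$. The set $\calD'$ of their second coordinates then has at least $q^{N(H_* - \eta)}/2$ elements. Each set $\calS'_z = \{ x + zy : (x,y) \text{ typical} \}$ has at most $q^{N(H_z + \eta)}$ elements.

Let $k = \lfloor N(H_* - 2\eta) \rfloor$. Under a uniformly random linear map $F^{mN} \to F^k$, two independent uniform elements of $\calD'$ collide with probability at most $1/|\calD'| + q^{-k}$. Fix a map that meets this bound. By the Cauchy--Schwarz inequality, the image of $\calD'$ has density $\delta \geq 1/(1 + 2q^{-N\eta})$ in~$F^k$. Apply Lemma~\ref{lem:sets} to the images of $\calD'$ and of the sets~$\calS'_z$. Letting $N \to \infty$ and then $\eta \to 0$, we get
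\[
\sum_{z \in F} q^{-H_z / H_*} \leq 2 - \frac{1}{q} = q^\kappa.
\]
By convexity, the left-hand side is at least $q^{1 - \bar{H}/H_*}$, where $\bar{H}$ is the average of the~$H_z$. Hence $\bar{H} \geq (1 - \kappa) H_*$.
\end{proof}

\end{document}
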